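# A Logarithmic Approximation for Lower-Bounded k-Median with Approximately Nearest Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower-bounded $k$-median problem, every open facility must serve at least $B$ clients. The known constant-factor algorithms achieve this by sending some clients past much closer open facilities. We study what is possible when this is not allowed. The benchmark is the best solution in which every client uses a nearest open facility. An output has *stretch* $s$ if no client travels more than $s$ times the distance to its nearest open facility. We give a randomized $O(\log B)$-approximation that violates neither $B$ nor $k$. Its stretch is $O(\log k)$ in general metrics and an absolute constant in metrics of bounded doubling dimension. The ratio is optimal for polynomially large $B$: a ratio of $o(\log B)$ is NP-hard for $n$ clients in $\mathbb{R}^3$, even with stretch $n^{1/12}$. For stretch $1$ in general metrics, we show that the best ratio is $\Theta(B)$ unless P = NP. It becomes $\Theta(\min\{B,1/\epsilon\})$ if loads of $(1-\epsilon)B$ are accepted.

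**Keywords:** Approximation algorithm · $k$-median · Lower bounds · Hardness of approximation

## 1 Introduction

A $k$-median solution is determined by its open facilities, because each client can find the nearest one for itself. Lower bounds on the loads destroy this property. They were introduced by Karger and Minkoff [13] and by Guha et al. [10], who gave bi-criteria algorithms for facility location. Svitkina [17] obtained the first constant factor that respects the bound, Ahmadian and Swamy [1] improved it, and Li [14] handled non-uniform bounds. For lower-bounded $k$-median, Guo, Huang and Zhang [11] gave a $(516+\epsilon)$-approximation.

The algorithm of [11] has two phases. The first connects every client to its nearest open facility, but guarantees only $\beta B$ clients per facility, at a cost factor of $O(1/(1-\beta))$. The second restores the bound by transporting clients, and it may move a client that is located at an open facility. This is acceptable when a planner controls the assignment. It is not acceptable when customers choose their own shops, or when users map their own records to a published list of centers.

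We ask whether the guarantees of the two phases can be obtained together.

**Definition 1 (proximal lower-bounded $k$-median).** An instance consists of a set $C$ of $n$ clients and a set $F$ of facilities in a metric $d$, and positive integers $k$ and $B\le n$. A solution is a set $S\subseteq F$ with $|S|\le k$ and a map $\sigma:C\to S$. Its cost is $\sum_{j\in C}d(j,\sigma(j))$. The solution is

- *$\beta$-covered* if $|\sigma^{-1}(i)|\ge\beta B$ for every $i\in S$;
- *$s$-proximal*, or of *stretch* $s$, if $d(j,\sigma(j))\le s\cdot d(j,S)$ for every $j\in C$.

We write $OPT$ for the minimum cost of a $1$-covered $1$-proximal solution.

Opening a single facility shows that $OPT$ is finite. The unrestricted optimum cannot serve as the benchmark. To see this, take two facilities at distance $1$, with $B-1$ clients at one and $B+1$ at the other. Moving one client costs $1$ but has infinite stretch. Every $1$-covered solution of finite stretch costs at least $B-1$.

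The closest earlier work that we know is by Armon [2], who introduced the proximity requirement for the min-max objective and gave a $9$-approximation. For the sum of distances, the only guarantee we know is the ratio $O(B)$ implied by the bi-criteria algorithms.

### 1.1 Our Results

For $\epsilon\in[0,1/2]$, let $t=\min\{B,1/\epsilon\}$. The case $\epsilon=0$, $t=B$ is the exact lower bound.

**Theorem 1.** *For every $s\ge320$ and $\epsilon\in[0,1/2]$, an $s$-proximal $(1-\epsilon)$-covered solution of cost*
$$O\big(k^{640/s}\log(2t)\big)\cdot OPT$$
*can be found in expected polynomial time. In a metric of doubling dimension $\dim$, the factor $k^{640/s}$ can be replaced by $8^{\dim}$.*

The ratio is therefore $O(\log B)$ with stretch $O(\log k)$ in every metric, and with stretch $320$ in every fixed dimension. Allowing much more stretch does not improve it.

**Theorem 2.** *There is a constant $c>0$ such that it is NP-hard to find an $n^{1/12}$-proximal $1$-covered solution of cost at most $c\log B\cdot OPT$. This holds for instances in Euclidean $\mathbb{R}^3$ with $B\ge\sqrt n$.*

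With no stretch, the ratio is exponentially worse, and the first phase of [11] is optimal up to a constant factor.

**Theorem 3.** *For $1$-proximal solutions, the following statements hold.*

1. *There are constants $c,t_0>0$ such that, for all fixed $B$ and $\epsilon$ with $t\ge t_0$, it is NP-hard in general metrics to find a $(1-\epsilon)$-covered solution of cost at most $ct\cdot OPT$. The cost $13t\cdot OPT$ is attainable by [11].*
2. *For every fixed $\delta\in(0,1)$, it is NP-hard in Euclidean $\mathbb{R}^3$ to find a $1$-covered solution of cost at most $n^{1-\delta}\cdot OPT$.*

These results do not change the ratio for the problem without a proximity requirement. They also leave open the best ratio for constant stretch $s>1$ in general metrics, and for $1<s<320$ in fixed dimension.

The idea of the algorithm is as follows. We start with well-separated centers, each having at least $2B/3$ clients close to it. As in [11,17], a center that lacks clients is viewed as a demand, and closing a center creates supply. Under proximity, however, a client can travel far only after the centers around it are closed. Closing centers thus buys *edges* of the transportation network. An augmenting path may need many such edges, and buying just one of them may gain nothing.

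We show that a path can be completed at its first missing edge. If many clients near that edge already pay for long connections, their payments cover the cost of closing the obstructing centers, and we close these in advance. Otherwise, Hall's theorem provides a nearby client with no long connection. Either this client is unassigned, or it leads to a center that is far from every optimal facility, whose own clients can serve as supply. It follows that some single purchase is always efficient, and a greedy algorithm applies.

### 1.2 Other Related Work

Location models in which customers choose a facility and each facility needs a minimum demand were studied by Carreras and Serra [5]. Without proximity, Arutyunova and Schmidt [3] reduced lower-bounded $k$-median to lower-bounded facility location. Goyal et al. [9] gave a $(3+\epsilon)$-approximation in FPT time. For ordinary $k$-median, a recent preprint [16] gives the optimal ratio $1+2/e+\epsilon$.

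Several of our tools are borrowed. The initial opening costs follow [10,11,13]. The use of two neighboring centers to guarantee enough clients follows [11,17]. The greedy analysis is the one used for submodular cover [18], although our coverage function need not be submodular. The random partitions come from [4,12,15].

## 2 A Well-Separated Initial Solution

This section constructs the centers from which the algorithm chooses. Fix an optimal $1$-covered $1$-proximal solution $(O,\sigma^*)$, and let
$$o_j=d(j,\sigma^*(j))=d(j,O).$$
Let $b=\lceil 2B/3\rceil$, and let $\rho_i$ be the distance from facility $i$ to its $b$-th nearest client.

**Lemma 1.** *In polynomial time we can find $V\subseteq F$ with $|V|\le k$ such that $\sum_jd(j,V)\le143\,OPT$, and $d(u,v)>10\max\{\rho_u,\rho_v\}$ for all distinct $u,v\in V$.*

*Proof.* Give facility $i$ the opening cost $B\rho_i$. Each $i\in O$ serves at least $B-b+1\ge B/3$ clients at distance at least $\rho_i$. So $O$ has opening cost at most $3\,OPT$. The $3.25$-approximation for $k$-facility location [6] returns a set $V_0$ of at most $k$ facilities with
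$$\sum_jd(j,V_0)+\sum_{v\in V_0}B\rho_v\le13\,OPT.$$

Scan $V_0$ in nondecreasing order of $\rho_v$, and keep $v$ unless a kept facility is within distance $10\rho_v$. The kept set $V$ has the required separation.

A client $j$ whose nearest facility in $V_0$ is $v$ satisfies $d(j,V)\le d(j,v)+10\rho_v$. Fewer than $B$ such clients have $d(j,v)<\rho_v$. Hence
$$\sum_jd(j,V)\le11\sum_jd(j,V_0)+10\sum_{v\in V_0}B\rho_v\le143\,OPT.\qquad\square$$

If $|V|=1$, we return $V$, so assume $|V|\ge2$. We call the elements of $V$ *centers* and use the following notation.

- The *home* $\pi(j)$ of client $j$ is a fixed nearest center. We write $a_j=d(j,\pi(j))$ and $A=\sum_ja_j$.
- $n_v$ is the number of clients with home $v$.
- $\ell_v=d(v,V\setminus\{v\})$, so $\ell_v>10\rho_v$.
- The *core* $K_v$ is a set of $b$ clients nearest to $v$.

Every client in $K_v$ is at distance less than $\ell_v/10$ from $v$, and therefore has home $v$. In particular, the cores are disjoint.

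For the analysis, let $e_v=d(v,O)$, and call $v$ *stable* if $e_v<\ell_v/10$. Since $e_{\pi(j)}\le a_j+o_j$, we have
$$\sum_{v\in V}n_ve_v\le A+OPT.\tag{1}$$

**Lemma 2.** *There are pairwise disjoint sets $T_v\supseteq K_v$ of $B$ clients, one for each stable center $v$, such that every $j\in T_v$ with $\pi(j)\ne v$ satisfies*
$$\ell_v/2\le d(j,v)\le\tfrac54\,o_j.\tag{2}$$

*Proof.* Let $o(v)$ be a facility of $O$ nearest to $v$. Extend $K_v$ to a set $T_v$ of size $B$ using clients served by $o(v)$.

Let $u\ne v$ be stable. Then $o(u)\ne o(v)$, because $e_u+e_v<d(u,v)$. If a client $j\in K_u$ were served by $o(v)$, then $o_j\le a_j+e_u$ would give
$$d(u,v)\le a_j+o_j+e_v<0.3\,\ell_u+0.1\,\ell_v<d(u,v),$$
a contradiction. So the sets are disjoint.

Now let $j\in T_v$ with $\pi(j)\ne v$. Then $\ell_v\le d(j,v)+a_j\le2d(j,v)$. Also $j\notin K_v$, so $j$ is served by $o(v)$. Thus $o_j\ge d(j,v)-e_v\ge\frac45d(j,v)$. $\square$

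## 3 The Approximation Algorithm

### 3.1 Assigning Heights to Centers

A *scale* is an integer power of two in $[\min_v\ell_v,\,4d_{\max}]$, where $d_{\max}$ is the largest distance in the instance. There are polynomially many scales. Let $\hat\ell_v<2\ell_v$ be the smallest scale that is at least $\ell_v$.

The algorithm maintains a *height* $h_u$ for each center $u$. It records how far we have paid to move the clients with home $u$. To *raise* $u$ to $r$ means to replace $h_u$ by $\max\{h_u,r\}$. We do this only when $r\ge\ell_u$, so every positive height satisfies $h_u\ge\ell_u$. The centers in $D=\{v:h_v=0\}$ are *active*.

For a scale $r$, let
$$N_r(u)=\{u'\in V:d(u,u')\le2r/s\},$$
and let $N_r(Y)=\bigcup_{u\in Y}N_r(u)$. If $\ell_u\le r$, then every $u'\in N_r(u)$ has $\ell_{u'}\le r$. A center $u$ is *$r$-clear* if every center in $N_r(u)$ has height at least $r$.

**Definition 2 (admissible edge).** A pair $(j,v)\in C\times D$ is *admissible* if at least one of the following holds:

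- (a) $v=\pi(j)$;
- (b) $j$ belongs to no core, and $d(j,v)\le s\,a_j$;
- (c) $\pi(j)$ is $r$-clear for some scale $r\ge d(j,v)$.

A *state* consists of the heights, a matching $M$, and a *payment* $p_j$ for each client. The matching assigns some clients to active centers along admissible edges. The set $M(v)$ assigned to $v\in D$ must satisfy $K_v\subseteq M(v)$ and $|M(v)|\le B$. The payment $p_j$ must be at least $a_j$, and at least the length of the matching edge of $j$ if there is one.

When an active center is raised, its clients become unmatched. All other matching edges remain admissible. Note also that a core client of an active center has only one admissible edge, the one to its home.

The *deficit* of $v\in D$ is $\Delta_v=B-|M(v)|$. Define
$$W=\sum_{v\in D}\Delta_v\ell_v,\qquad H=\sum_{u\in V}n_uh_u,\qquad P=\sum_{j\in C}p_j.$$

Initially all heights are zero and $p_j=a_j$. Each $M(v)$ consists of $\min\{B,n_v\}$ clients with home $v$, including $K_v$. Heights and payments will never decrease, and the deficit of an active center will never increase.

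**Lemma 3.** *Initially, $W\le8(A+OPT)$.*

*Proof.* If $v$ is stable, at least $\Delta_v$ clients of $T_v$ have another home. By (2), the stable centers contribute at most $\frac52OPT$. If $v$ is unstable, then $\Delta_v\le B-b\le n_v/2$ and $\ell_v\le10e_v$. By (1), the unstable centers contribute at most $5(A+OPT)$. $\square$

### 3.2 Converting a State to a Solution

**Lemma 4.** *Given a state with $\Delta_v\le\epsilon B$ for all $v\in D$, we can find in polynomial time an $s$-proximal $(1-\epsilon)$-covered solution of cost at most $A+10H+5P$.*

*Proof.* Start with $S_1=D$. Scan the other centers in nondecreasing order of height, and add $u$ to $S_1$ if $d(u,S_1)>10h_u$, where $d(u,\emptyset)=\infty$. Call the added centers *reopened*. At the end, every center $u$ has $d(u,S_1)\le10h_u$. By the scanning order, a reopened center $u$ is at distance more than $10h_u$ from every other center of $S_1$.

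Matched clients keep their matching edges. Each unmatched client chooses a nearest center of $S_1$. Close every reopened center chosen by fewer than $B$ clients, and let $S$ be the remaining set. Send the clients of the closed centers to their nearest centers in $S$. Then $|S|\le k$, and every center of $S$ has at least $(1-\epsilon)B$ clients.

*Cost.* Before the closings, the cost is at most $A+10H+P$. Consider a reopened center $u$ that is closed, and let $w\in V$ satisfy $d(u,w)=\ell_u\le h_u$. The clients of $K_u\cup K_w$ are within distance $1.1h_u$ of $u$. So $u$ is their unique nearest center in $S_1$, and these client sets are disjoint for different $u$.

Fewer than $B$ of these clients are unmatched, so more than $2b-B\ge B/3$ are matched. In particular, $D$ is nonempty. Each of their matching edges has length at least
$$d(u,D)-1.1h_u\ge\tfrac34d(u,D).$$
Closing $u$ adds at most $B\cdot d(u,D)$ to the cost, which is at most four times the total length of these edges. All closings together therefore add at most $4P$.

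*Stretch.* Unmatched clients use nearest centers. Edges of types (a) and (b) have stretch at most $s$, because $d(j,S)\ge a_j$.

Let $(j,v)$ be a matching edge of type (c) with scale $r$. Suppose that some $u\in S$ has $d(j,u)<d(j,v)/s$. Then $d(\pi(j),u)\le2d(j,u)<2r/s$, so $h_u\ge r$, and $u$ must have been reopened. But $v\in D$ and $d(u,v)\le2r\le10h_u$, which prevents reopening $u$. This is a contradiction. $\square$

### 3.3 Clearing Busy Centers

A client $j$ is *$r$-idle* if $p_j<r/32$. A center $u$ is *$r$-busy* if $\ell_u\le r$ and at least half of the clients with home $u$ are not $r$-idle. To *normalize* a state, apply the following rules at all scales until neither applies.

**Rule 1.** If $u$ is $r$-busy and $h_u<r$, raise $u$ to $r$.

**Rule 2.** Let $Y$ be a set of $r$-busy centers, none of which is $r$-clear, and let $U=\{u\in N_r(Y):h_u<r\}$. If $\sum_{u\in U}n_u<\sum_{u\in Y}n_u$, raise all of $U$ to $r$.

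To test Rule 2, form the following bipartite graph. The left side consists of the clients whose home is $r$-busy and not $r$-clear. Join such a client $j$ to every client whose home lies in $N_r(\pi(j))$ and has height below $r$. Rule 2 applies exactly when Hall's condition fails for the left side. Every application of a rule increases a height to a larger scale, so normalization takes polynomial time.

**Lemma 5.** *Over the whole algorithm, Rules 1 and 2 increase $H$ by at most $256P$, where $P$ is the final total payment.*

*Proof.* Charge $n_ur$ to the pair $(u,r)$ when Rule 1 raises $u$ to $r$, and also when Rule 2 is applied at scale $r$ with $u\in Y$. These charges cover the increase in $H$. Each rule charges a pair at most once, since Rule 1 leaves $h_u\ge r$ and Rule 2 leaves $u$ $r$-clear.

Payments never decrease, so for every charged pair $(u,r)$, the center $u$ is $r$-busy at the end. Thus
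$$n_u\le2\,\big|\{j:\pi(j)=u,\ r\le32p_j\}\big|.$$
The total charge is at most $4\sum_j\sum_{r\le32p_j}r\le256P$. $\square$

Call a client a *donor* if it is unmatched or belongs to the core of an active center. Once its home has been raised, a donor is unmatched. The next lemma finds donors near every missing edge.

**Lemma 6.** *Consider a normalized state and a scale $r$. Let $X_r$ be the set of clients whose home $u$ has $\ell_u\le r$ and is not $r$-clear. There is a map $\phi_r$ from $X_r$ to the donors, with at most eight preimages per donor, such that $z=\phi_r(j)$ and $w=\pi(z)$ satisfy*
$$d(\pi(j),w)\le\frac{2r}{s}+\frac r{16},\qquad a_z\le\max\Big\{\frac r{32},\frac{\ell_w}{10}\Big\}.\tag{3}$$

*Proof.* We compose three maps, each with at most two preimages per client.

First, since Rule 2 does not apply, the bipartite graph above has a matching that covers its left side. Apply this matching to the clients of $X_r$ with an $r$-busy home, and map the other clients of $X_r$ to themselves. The image of $j$ has a home $u'\in N_r(\pi(j))$ with $\ell_{u'}\le r$. This home is not $r$-busy, because by Rule 1 no center of height below $r$ is $r$-busy.

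Second, more than half of the clients with home $u'$ are $r$-idle. Map the clients with home $u'$ to these idle clients, at most two to each. Let $j'$ be the resulting image of $j$.

Third, if $j'$ is unmatched, let $z=j'$. Then $w=u'$ and $a_z<r/32$. Otherwise $j'\in M(w)$ for an active center $w$, and
$$d(u',w)\le a_{j'}+d(j',w)\le2p_{j'}<r/16.$$
Since $|M(w)|\le B\le2b$, we can fix a map from $M(w)$ to $K_w$ with at most two preimages per client. Let $z$ be the image of $j'$, so $a_z<\ell_w/10$. The two cases have disjoint images, because the cores of active centers are matched. $\square$

### 3.4 Finding a Profitable Move

We now describe the sets of centers that the greedy algorithm may raise. At scale $r$, a center $u$ is *padded* in a partition of $V$ if $N_r(u)$ lies within one part.

**Lemma 7.** *For each scale $r$, we can sample in polynomial time a partition of $V$ into parts of diameter at most $r/20$, in which each center is padded with probability at least $\gamma=k^{-640/s}$. In doubling dimension $\dim$, we can instead achieve a computable $\gamma\ge\max\{8^{-\dim},1/k\}$.*

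*Proof.* Let $R=r/20$, so that $2r/s\le R/8$. Mendel and Naor [15, Lemma 3.1] show the following for the random partition of [4] with diameter bound $R$. For $0<y\le R/8$, the ball of radius $y$ around $u$ lies within one part with probability at least
$$\big(|\mathrm{Ball}(u,R/8)|\,/\,|\mathrm{Ball}(u,R)|\big)^{16y/R}.$$
Taking $y=2r/s$ proves the first claim.

For the second claim, order an $R/4$-net of $V$ uniformly at random. Assign each center to the first net point within distance $R/2$. A center $u$ is padded if its nearest net point comes first among the net points within $5R/8$ of $u$. There are at most $\min\{8^{\dim},k\}$ such points. Let $\gamma$ be the reciprocal of their maximum number. $\square$

For each scale, draw $m=O(\gamma^{-1}\log(2k))$ independent partitions. By the Chernoff bound, with probability at least $1/2$ every center is padded in at least $\gamma m/2$ of them. Repeat until this holds. This is the only use of randomness.

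An *action* is one of the following:

- the *empty action*, which changes no height;
- a *single action*, which raises one center $w$ to $\hat\ell_w$;
- a *part action*, given by a part of one of the partitions at a scale $r$. It raises $N_r(Y)$ to $r$, where $Y$ is the set of padded centers $u$ of the part with $\ell_u\le r$.

A part action raises only centers of its own part, and it makes every center of $Y$ $r$-clear.

A *move* performs an action, and then replaces the matching by any valid matching $M'$ in which no remaining active center has a larger deficit than before. For each edge $(j,v)\in M'$, it replaces $p_j$ by $\max\{p_j,d(j,v)\}$. The *price* of the move is the increase in $H+P$, and its *gain* is the decrease in $W$.

For a fixed action and a number $\theta\ge0$, maximizing $\theta\cdot\text{gain}-\text{price}$ is a minimum-cost flow problem. An admissible edge $(j,v)$ costs $\max\{0,d(j,v)-p_j\}-\theta\ell_v$. The cores of active centers are preassigned, and the load of each active $v$ lies between its old load and $B$. So the best move can be found in polynomial time.

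**Lemma 8.** *Let $\Gamma\ge A+OPT$, and consider a normalized state with $W>0$. Then some move satisfies*
$$\mathrm{price}<\frac{1000\,\Gamma}{\gamma W}\cdot\mathrm{gain}.$$

*Proof.* Since $W$ never increases, Lemma 3 gives $\Gamma>0$. We build one path for each unit of deficit, associate the paths with actions, and average.

*Building the paths.* For each stable $v\in D$ we have
$$|T_v\setminus M(v)|=|M(v)\setminus T_v|+\Delta_v.$$
Fix a bijection $\psi_v$ from the clients of $M(v)\setminus T_v$, together with the $\Delta_v$ deficit units of $v$, to $T_v\setminus M(v)$.

A path that starts at a deficit unit of $v$ has *value* $\ell_v$, so the values sum to $W$. If $v$ is unstable, the path has no edges and *ends at $v$*. Otherwise, let $j$ be the image of the unit under $\psi_v$, and examine the edge $(j,v)$. Apply the first of the following cases that holds.

1. If $(j,v)$ is not admissible, the path ends with this edge and is *blocked*.
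2. If $j$ is unmatched, the path ends with this edge and is *free*.
3. If $j\in M(v')$ for an unstable $v'$, the path includes this edge and *ends at $v'$*.
4. Otherwise $j\in M(v')$ for a stable $v'\ne v$. Since $j\in T_v$, we have $j\notin T_{v'}$. The path includes this edge and continues with $(\psi_{v'}(j),v')$.

The sets $T_v$ are disjoint and the maps $\psi_v$ are injective. So the paths are finite, and no client occurs twice, either on one path or on two.

To *shift* a path means to assign $j$ to $v$ for each of its edges $(j,v)$. This adds one client at the starting center and preserves the loads at intermediate centers. We associate each free path with the empty action. We associate each path ending at an unstable center $w$ with the single action at $w$, after which $w$ needs no clients.

*Completing a blocked path.* Let $(j,v)$ be the last edge of a blocked path. Write $x=d(j,v)$ and $u=\pi(j)$, and note that $u\ne v$. By (2), there is a scale $r$ with $2x\le r<4x$. We call it the scale of the path.

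We claim that $a_j<x/9$. If $j$ is in no core, this holds because condition (b) fails. If $j\in K_u$, it follows from $a_j<\ell_u/10\le(a_j+x)/10$.

Consequently $\ell_u\le a_j+x\le r$. Since condition (c) fails, $u$ is not $r$-clear. Thus $j\in X_r$. Let $z=\phi_r(j)$ and $w=\pi(z)$. By (3) and $s\ge320$,
$$d(j,w)\le\frac x9+\frac x{40}+\frac x4<0.4x.$$
Hence $w\ne v$ and $\ell_w\le d(w,v)\le1.4x\le r$. Using (3) again,
$$d(z,v)\le0.14x+1.4x\le2x\le r.\tag{4}$$

Because the optimal solution is $1$-proximal, no facility of $O$ is closer to $j$ than $o_j$. By (2), $o_j\ge0.8x$. Therefore
$$e_w\ge o_j-d(j,w)\ge0.4x>r/10.\tag{5}$$

Associate the path with every part action at scale $r$ whose set $Y$ contains $w$. There are between $\gamma m/2$ and $m$ such actions. After any of them, $z$ is unmatched and $w$ is $r$-clear. By (4), we can then replace the last edge of the path by $(z,v)$, which satisfies condition (c).

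Among blocked paths with the same scale and the same donor, keep one of largest value and discard the rest. By Lemma 6, the paths that remain, of all kinds, have total value at least $W/8$.

*Forming the moves.* For each action with at least one remaining associated path, perform the action and shift all those paths. Delete any edge into a center that is no longer active.

These shifts do not conflict. The paths are client-disjoint, and the donors used by one action are distinct. On a blocked path, each client before the last is matched and has an admissible edge to a second center. Such a client is not in the core of an active center, so it is not a donor.

No core client leaves a center that stays active, and no deficit increases. The result is therefore a move, and its gain is at least the total value of its paths.

*Averaging.* Give weight $2/(\gamma m)$ to each of these moves that uses a part action, and weight $1$ to the others. Each remaining path is counted with total weight between $1$ and $2/\gamma$. So the weighted gain is at least $W/8$. The weighted price has three parts.

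- *Payments.* An edge to a client's home increases no payment. By (2) and (4), any other path edge $(j,v)$, or its replacement, increases $P$ by at most $\frac52o_j$. The weighted total is at most $5\,OPT/\gamma$.
- *Single actions.* Raising an unstable $w$ costs at most $2n_w\ell_w\le20n_we_w$. By (1), the total is at most $20\Gamma$.
- *Part actions.* Each part used at scale $r$ has diameter at most $r/20$ and contains a center satisfying (5). So all its centers $u$ have $e_u\ge r/20$. Each center lies in $m$ parts per scale. By (1), the weighted total is at most
$$\frac2\gamma\sum_{u\in V}n_u\sum_{r\le20e_u}r\le\frac{80}{\gamma}\sum_{u\in V}n_ue_u\le\frac{80\,\Gamma}\gamma.$$

The weighted price is thus at most $105\,\Gamma/\gamma$. The weighted gain multiplied by $1000\,\Gamma/(\gamma W)$ is at least $125\,\Gamma/\gamma$. One of the moves therefore satisfies the claim. $\square$

### 3.5 Putting the Steps Together

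*Proof of Theorem 1.* Suppose that we know a value $\Gamma$ with $A+OPT\le\Gamma\le2(A+OPT)$. Starting from the initial state, run the following steps.

1. Normalize the state. If $W\le\Gamma/t$, go to Step 3.
2. Apply a move satisfying the inequality of Lemma 8, and return to Step 1.
3. Raise every active center $v$ with $\Delta_v>\epsilon B$ to $\hat\ell_v$, and apply Lemma 4.

Each move has positive gain and increases no deficit. So it decreases the integer $\sum_{v\in D}\Delta_v$, and there are at most $kB$ moves.

Let $W_i$ be the value of $W$ just before move $i$, and let $g_i$ be the gain of that move. We have $W_{i+1}\le W_i-g_i$, and hence $g_i/W_i\le\ln(W_i/W_{i+1})$ for every move but the last. The last move has $g_i/W_i\le1$. By Lemma 3 and the stopping rule, $\Gamma/t<W_i\le8\Gamma$. So the total price $G$ of the moves satisfies
$$G\le\frac{1000\,\Gamma}{\gamma}\sum_i\frac{g_i}{W_i}\le\frac{1000\,\Gamma}{\gamma}\big(1+\ln(8t)\big).$$

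A center $v$ raised in Step 3 had a positive deficit initially, so $n_v<B$. It also has $\Delta_v\ge\max\{1,\epsilon B\}=B/t$. Raising it increases $H$ by at most $2B\ell_v\le2t\Delta_v\ell_v$. In total, Step 3 increases $H$ by at most $2tW\le2\Gamma$.

By Lemma 5, the final state has
$$P\le A+G,\qquad H\le G+256P+2\Gamma.$$
Lemma 1 gives $\Gamma=O(OPT)$. So Lemma 4 returns an $s$-proximal $(1-\epsilon)$-covered solution of cost $O(\gamma^{-1}\log(2t))\cdot OPT$. Lemma 7 supplies the two values of $\gamma$.

To find $\Gamma$, try zero and every power of two between the smallest positive distance and $4nd_{\max}$. Abandon a run if Step 2 finds no move, and return the cheapest solution from the completed runs. $\square$

## 4 Hardness of Approximation

In all constructions we set $k=|F|$, so the limit on the number of facilities plays no role.

### 4.1 Reducing from Set Cover

*Proof of Theorem 2.* There is a constant $c_0>0$ such that set cover with $m$ sets and $m$ elements is NP-hard to approximate within $c_0\ln m$. This follows from [7] by duplicating sets or elements. Let the sets be $Q_1,\dots,Q_m\subseteq\{1,\dots,m\}$, and put
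$$R=m^2,\qquad L=3m^3,\qquad\Lambda=(m+1)L,\qquad B=13m^6.$$

*Construction.* A *wire* is a row of $\Lambda+1$ facilities at unit spacing. The wire of set $Q_i$ consists of the points $(y,iL,0)$, and the wire of element $e$ consists of the points $(eL,y,2R)$, for $y=0,\dots,\Lambda$. The point with $y=0$ is the first facility of its wire. There are three kinds of clients.

- Midway between any two consecutive facilities of a wire, place $2m$ *link* clients.
- For each $e\in Q_i$, place one *bridge* client at $(eL,iL,R)$. It is at distance $R$ from both wires.
- Define the *default assignment* by splitting each group of link clients equally between its two neighbors, and giving each bridge to the facility below it. Place *resident* clients at each facility so that its default load is $B$. The exception is the first facility of each element wire, whose default load is $B-1$.

Every facility has at least $B-2m-1\ge B/2$ residents. Not counting bridges, the wire of $Q_i$ has $(\Lambda+1)B-|Q_i|$ clients, and each element wire has $(\Lambda+1)B-1$. Also $n=O(m^{11})$, so $n^{1/12}\le m$ and $B\ge\sqrt n$ for large $m$.

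A unit of load can be passed along the open facilities of a wire by reassigning one link client at each midpoint on the way. Up to $m$ units can be passed at once, and every client stays at a nearest facility. The links and bridges cost at most $2m^2\Lambda+m^2R\le13m^6$ in total.

*From a cover to a solution.* Take a minimum cover, of size $\kappa$. Close the first facility on the wire of each chosen set, and open all other facilities. The second facility on such a wire gains $B$ clients. Pass one unit from it to each facility below a bridge, and release all bridges of the wire to the element wires.

Every element wire receives a bridge, and passes one unit to its first facility. This solution is $1$-covered and $1$-proximal. Hence $OPT\le(\kappa+1)B\le2\kappa B$.

*From a solution to a cover.* Consider an $m$-proximal $1$-covered solution of cost $Z$ with $q$ closed facilities. The residents of the closed facilities show that $q\le2Z/B$. We find a cover of size at most $q$. This is trivial if $q\ge m$, so assume $q<m$.

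Each resident or link client then has an open facility within distance $m$, and so travels at most $m^2$. Distinct wires are at distance at least $2m^2$, so the client stays on its own wire. Each bridge travels at most $m(R+m)<L$, so it goes to one of its two wires.

Suppose that the wire of element $e$ has no closed facility. By counting, it must receive a bridge, from some set $Q_i\ni e$. The wire of $Q_i$ is then left with fewer than $(\Lambda+1)B$ clients, so it has a closed facility.

Choose every set whose wire has a closed facility. For every element whose wire has a closed facility, also choose one set containing it. This is a cover of size at most $q$. A solution of cost at most $\alpha\cdot OPT$ therefore yields a cover of size at most $4\alpha\kappa$. Since $\ln m=\Theta(\log B)$, the theorem follows. $\square$

### 4.2 Reducing from Satisfiability

*Proof of Theorem 3(1).* For the upper bound, Theorem 2 of [11] gives a $\beta$-covered solution of cost at most $3.25\frac{1+\beta}{1-\beta}$ times the unrestricted optimum. Its construction, in Lemma 2 of [11], uses nearest assignments. Take $\beta=1-1/(2t)$. The cost is at most $13t\cdot OPT$. Each load is an integer that is at least $B-\frac12\max\{1,\epsilon B\}$, and is therefore at least $(1-\epsilon)B$.

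For the lower bound, consider 3-CNF formulas with three distinct variables per clause and five occurrences per variable. There is a constant $\delta_0>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\delta_0m$ of the $m$ clauses [8].

Assume $t\ge4$. Let $\lambda=1/t$ and $q=\lfloor\epsilon B\rfloor+1$, so that $\epsilon B<q\le2B/t\le B/2$. Use the shortest-path metric of the following graph, with a facility at every vertex.

- Each variable has two vertices, one for each truth value. They are joined by an edge of length $\lambda$, and each holds $B$ clients.
- Each clause has a vertex holding $B-q$ clients.
- Each occurrence of a literal has a vertex holding $q$ clients. It is joined to its clause by an edge of length $1$, and to the truth value that falsifies the literal by an edge of length $1-\lambda/2$.

Given a satisfying assignment, open its truth values and all clause vertices. The clients of a true literal have the clause as their nearest open facility, so every load is at least $B$. Thus
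$$OPT\le\tfrac35mB\lambda+3mq\le7mB/t.$$

Now suppose that every assignment violates at least $\delta_0m$ clauses, and take any $1$-proximal $(1-\epsilon)$-covered solution. Call a variable or clause *abandoned* if none of its vertices is open. The clients of each abandoned variable or clause pay at least $B/2$ in total. Give every variable that is not abandoned a truth value whose vertex is open, and set the other variables arbitrarily.

Consider a violated clause, and suppose that neither it nor any of its variables is abandoned. Every path into the clause vertex passes through one of its three occurrence vertices. Each of these has an open facility at distance $1-\lambda/2<1$. So the clause vertex serves only its own $B-q<(1-\epsilon)B$ clients, a contradiction.

Hence at least $\delta_0m/5$ variables and clauses are abandoned, and the cost is at least $\delta_0mB/10$. The costs in the two cases differ by a factor of at least $\delta_0t/70$. $\square$

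*Proof of Theorem 3(2).* Take a 3-CNF formula, padded to have $m/2$ variables and $m$ clauses. Build the wires of Section 4.1 with $B=m^a$, for a large constant $a$. The elements are the clauses. The sets $Q_{2i-1}$ and $Q_{2i}$ consist of the clauses containing the positive and the negative literal of variable $i$, respectively.

For each variable $i$, consider the segment joining the first facilities of its two wires. Place $B$ clients at its midpoint. Place two *switch* facilities on the segment, at distance $1/B$ on either side of the midpoint. Halfway between the midpoint and each end, place $m$ *spare* clients. A group of spare clients is strictly closer to the switch on its own side than to its wire. It is strictly closer to its wire than to the other switch.

Given a satisfying assignment, open all wire facilities and, for each variable, the switch on the side of its false literal. The wire of each true literal receives $m$ spare clients, and uses them to release all its bridges. Every clause wire then receives a bridge. Thus $OPT=O(m^6)$.

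Conversely, take a $1$-covered $1$-proximal solution of cost less than $B/2$. It opens every wire facility, and at least one switch of each variable. Pick one open switch for each variable, and declare the literal on its side false. The wire of a false literal receives no spare clients, so it must keep all its bridges. Every clause wire needs a bridge, which must therefore come from a true literal. So the formula is satisfiable.

The gap is $\Omega(B/m^6)$, and $n=O(m^5B)$. For sufficiently large $a$ and $m$, the gap exceeds $n^{1-\delta}$. $\square$
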